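\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Proj}{\mathbf{P}_\Theta}

\title{\LARGE\bf Convergence of Over-the-Air Federated Learning\\
via a Single Time Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that share a wireless channel can train a common model by transmitting
their parameter vectors simultaneously, so that the channel itself combines
them. Oksuz, Molinari, Sprekeler, and Raisch proved that such a scheme,
FedCOTA, converges in mean square although the channel coefficients are
unknown. We give a simpler, self-contained proof of their theorem. Existing
arguments propagate a one-step error inequality through time. We use that
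inequality at only one time step, the one at which the error multiplied by the
time index is largest. No induction, infinite product, series, or auxiliary
convergence lemma is needed. The proof also yields an explicit bound of the
sharp order $1/\sqrt{n}$, valid from the first round.
\end{abstract}

\section{INTRODUCTION}

In federated learning, a group of agents fits one model while every agent keeps
its data to itself \cite{mcmahan}. Only parameter vectors travel to the server,
but collecting them one agent at a time is expensive in a large network.
Over-the-Air Computation lets all agents transmit at once and uses the
superposition of their signals as the aggregate (e.g., \cite{sery}). The
FedCOTA algorithm of Oksuz et al.\ \cite{oksuz} does so without knowing the
channel coefficients. The main theorem of \cite{oksuz} states that its mean
square error $e(k)$ tends to zero for strongly convex costs and step sizes
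$\eta(k)=\eta_c/\sqrt{k+1}$. (The later algorithm in \cite{oksuz2} is analyzed
for square-summable step sizes, which excludes this choice.)

The analysis starts from the inequality
\begin{equation}\label{eq:step}
e(k+1)\le\big(1-\mu\eta(k)\big)e(k)+\eta^2(k)M^2,
\end{equation}
where $\mu$ is the strong convexity constant and $M$ bounds the gradients. This
inequality is standard for projected stochastic gradient methods
\cite{nemirovski}, and the task is to deduce $e(k)\to0$ from it. In
\cite{oksuz}, it is expanded into a sum of products, which is then controlled
by three lemmas and an appendix.

Shorter routes are available from stochastic approximation, going back to Chung
\cite{chung}. The shortest one known to us fixes $\epsilon>0$ and a time after
which $\mu\eta(k)\le1$ and $\eta(k)M^2\le\mu\epsilon$. It then iterates
$e(k+1)-\epsilon\le(1-\mu\eta(k))(e(k)-\epsilon)$ and shows that the resulting
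product vanishes, using $1-x\le\exp(-x)$ and $\sum_k\eta(k)=\infty$ (cf.\
\cite[Sec.~2.2]{polyak}). A variant replaces the product by two phases:
divergence of the series forces the error below a given level, and afterwards
it cannot rise far above that level \cite[Lemma~1]{renlund}. The rate
$O(1/\sqrt{k})$ is also known. It is obtained by estimating the products
\cite{bach}, or by an induction that in general starts after an initial
transient (see \cite[Lemma~2.4]{jiang} and \cite[Lemma~9]{tatarenko}).

All of these arguments follow the error through many time steps. Here we look
only at the step where $k\,e(k)$ attains its largest value so far. The closest
earlier idea is Maing\'e's device of examining the last index at which a
sequence increases \cite[Lemma~3.1]{mainge}. That device leaves eventually
monotone sequences to a separate argument. The weight $k$ removes this case,
because $k\,e(k)$ starts at zero. Linear weights are themselves familiar from
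telescoping proofs for step sizes of order $1/k$ \cite{lacoste,defeo}, and
record times of a weighted sequence are used for a lower bound in \cite{defeo}.
Paying for a change of weight with the size of the constraint set is a step in
Zinkevich's regret analysis \cite{zinkevich}.

Our contribution lies in the passage from (\ref{eq:step}) to convergence:
\begin{itemize}
\item We reduce this passage to one observation: if two nonnegative numbers
have sum at most $K$, then each is at most $K$. The recursion is neither
iterated nor summed, and no tolerance or waiting time is introduced.
\item The same lines give an explicit error bound for every round and every
$\eta_c>0$. They do not use the Lipschitz condition on the gradients.
\end{itemize}

Section~II recalls the model, and Section~III contains the algorithm and the
complete proof. An example in Section~IV shows that the order of the bound is
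exact. Section~V concludes.

\subsection*{Notation}

We write $\|x\|$ for the Euclidean norm of $x\in\R^m$, $x^T$ for its transpose,
and $\E$ for expectation. For a nonempty closed convex set $\Theta\subset\R^m$,
$\Proj(x)$ is the point of $\Theta$ nearest to $x$. We use the textbook fact
(see \cite{bertsekas}) that
\begin{equation}\label{eq:proj}
\|\Proj(x)-y\|\le\|x-y\|\qquad(x\in\R^m,\ y\in\Theta).
\end{equation}

\section{Problem Description}

\subsection{The Constrained Learning Task}

Each of $N$ agents holds a cost function $f_i:\R^m\to\R$, built from its own
data. Together with a server, the agents seek to minimize
\[
\cL(\theta)=\frac1N\sum_{i=1}^N f_i(\theta)
\]
over a nonempty set $\Theta\subset\R^m$. The set of minimizers is called
$\Theta^*$.

\subsection{The Wireless Channel}

If agent $i$ sends the signal $s_i(k)$ in round $k$, the server observes only
the sum $\sum_{i=1}^N\alpha_i(k)s_i(k)$. The coefficients $\alpha_i(k)>0$ are
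random, constant within a round, and unknown to all parties.

\section{The FedCOTA Algorithm and Its Convergence}

\subsection{Algorithm}

The algorithm of \cite{oksuz} starts from a given point $\theta(0)\in\Theta$.
In round $k=0,1,\dots$, the server broadcasts $\theta(k)$, and agent $i$
replies with the vector $\theta(k)-\eta(k)\nabla f_i(\theta(k))$ and the
scalar~$1$. The server divides the received vector by the received scalar and
projects the quotient onto $\Theta$. The weights
\[
h_i(k)=\frac{\alpha_i(k)}{\sum_{j=1}^N\alpha_j(k)}
\]
are positive and sum to one, so the update is
\begin{equation}\label{eq:update}
\begin{aligned}
\theta(k+1)&=\Proj\big(\theta(k)-\eta(k)g(k)\big),\\
g(k)&=\sum_{i=1}^N h_i(k)\nabla f_i(\theta(k)).
\end{aligned}
\end{equation}

\subsection{Preliminaries}

We work under four assumptions.

\begin{assum}\label{as:set}
$\Theta$ is compact and convex.
\end{assum}

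\begin{assum}\label{as:cost}
Each $f_i$ is continuously differentiable, and there is $\mu_i>0$ such that,
for all $x,y\in\Theta$,
\begin{equation}\label{eq:sc}
f_i(y)-f_i(x)\ge\nabla f_i(x)^T(y-x)+\frac{\mu_i}{2}\|y-x\|^2 .
\end{equation}
\end{assum}

\begin{assum}\label{as:step}
$\eta(k)=\eta_c/\sqrt{k+1}$ with $\eta_c>0$.
\end{assum}

\begin{assum}\label{as:channel}
The coefficients $\alpha_i(k)$, for $1\le i\le N$ and $k\ge0$, are independent
and identically distributed.
\end{assum}

\begin{remark}
Assumptions~1--4 of \cite{oksuz} imply these. They require in addition
$L_i$-Lipschitz gradients, the bound $\eta_c\le1/L$ with
$L=\frac1N\sum_iL_i$, and a mean and variance for the channel coefficients.
Hence Theorem~\ref{thm:main} below contains \cite[Theorem~1]{oksuz}.
\end{remark}

By continuity and compactness, $\Theta^*$ is nonempty. Fix
$\theta^*\in\Theta^*$ and define the finite constants
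\begin{gather*}
\mu=\frac1N\sum_{i=1}^N\mu_i,\qquad
D=\max_{\theta\in\Theta}\|\theta-\theta^*\|,\\
M=\max_{1\le i\le N}\ \max_{\theta\in\Theta}\|\nabla f_i(\theta)\|.
\end{gather*}
The mean square error is $e(k)=\E\big[\|\theta(k)-\theta^*\|^2\big]$. Since
$\theta(k)\in\Theta$, it satisfies $0\le e(k)\le D^2$.

\subsection{Convergence Analysis}

We first derive the one-step inequality. This part is the usual computation, as
in \cite{oksuz,nemirovski}, and is included to make the proof complete.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{as:set}--\ref{as:channel}, inequality (\ref{eq:step})
holds for every $k\ge0$.
\end{lemma}

\begin{proof}
Let $z=\theta(k)-\theta^*$. As a convex combination of local gradients, $g(k)$
has norm at most $M$. Thus (\ref{eq:proj}) and (\ref{eq:update}) give
\begin{equation}\label{eq:square}
e(k+1)\le e(k)-2\eta(k)\E\big[g(k)^Tz\big]+\eta^2(k)M^2 .
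\end{equation}
The weights $h_1(k),\dots,h_N(k)$ are identically distributed and sum to one,
so each has mean $1/N$. They are independent of $\theta(k)$, which is
determined by the earlier rounds. Hence
\[
\E\big[g(k)^Tz\big]=\E\big[\nabla\cL(\theta(k))^Tz\big].
\]
Averaging (\ref{eq:sc}) over $i$, with $x=\theta(k)$ and $y=\theta^*$, yields
\[
\nabla\cL(\theta(k))^Tz\ge\cL(\theta(k))-\cL(\theta^*)+\frac\mu2\|z\|^2
\ge\frac\mu2\|z\|^2 .
\]
Therefore $2\E[g(k)^Tz]\ge\mu e(k)$, and (\ref{eq:square}) implies
(\ref{eq:step}).
\end{proof}

One application of this lemma now proves the theorem.

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{as:set}--\ref{as:channel} are satisfied, and set
$K=D^2+\eta_c^2M^2$. For every $n\ge1$,
\begin{equation}\label{eq:main}
\E\big[\|\theta(n)-\theta^*\|^2\big]\le\frac Kn+\frac{K}{\mu\eta_c\sqrt n}.
\end{equation}
In particular, $\E\big[\|\theta(n)-\theta^*\|^2\big]\to0$ as $n\to\infty$.
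\end{thm}

\begin{proof}
Choose $k\in\{0,\dots,n-1\}$ for which the number $(k+1)e(k+1)$ is largest.
Multiply (\ref{eq:step}) by $k+1$ and add the inequality $e(k)\le D^2$ to get
\begin{equation}\label{eq:key}
\big[(k+1)e(k+1)-k\,e(k)\big]+\mu\eta_c\sqrt{k+1}\,e(k)\le K.
\end{equation}
The bracket is nonnegative by the choice of $k$ (for $k=0$ it equals $e(1)$),
and so is the second term. Each of the two is therefore at most $K$, which
gives
\[
n\,e(n)\le(k+1)e(k+1)\le K+k\,e(k)\le K+\frac{K\sqrt n}{\mu\eta_c},
\]
where the last step uses $k/\sqrt{k+1}\le\sqrt n$. Dividing by $n$ proves
(\ref{eq:main}).
\end{proof}

\begin{remark}
An argument that substitutes an upper bound for $e(k)$ into (\ref{eq:step})
must first ensure $1-\mu\eta(k)\ge0$. In \cite{oksuz}, this is the purpose of
the comparison $\mu\le L$ and the restriction $\eta_c\le1/L$. The proof above
does not depend on the sign of this factor.
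\end{remark}

\section{An Explicit Example}

The following example plays no role in the proof. It shows that the order
$1/\sqrt n$ in (\ref{eq:main}) cannot be improved, even under the stronger
assumptions of \cite{oksuz}.

Take $N=2$, $\Theta=[-1,1]$, $\eta_c=1$, and
\[
f_1(\theta)=\tfrac12(\theta-1)^2,\qquad f_2(\theta)=\tfrac12(\theta+1)^2 .
\]
Then $\theta^*=0$, $\mu=L=D=1$, $M=2$, and $K=5$. Let the channel coefficients
be exponentially distributed. Then $h_1(k)$ is uniform on $(0,1)$, so
$\xi(k)=h_1(k)-h_2(k)$ has mean $0$ and variance $1/3$. The update is
\[
\theta(k+1)=\big(1-\eta(k)\big)\theta(k)+\eta(k)\xi(k),
\]
because this convex combination already lies in $\Theta$. By independence,
\[
e(k+1)=\big(1-\eta(k)\big)^2e(k)+\tfrac13\eta^2(k).
\]
We have $e(1)=1/3\ge\eta(0)/6$. If $e(k)\ge\eta(k-1)/6$, then also
$e(k)\ge\eta(k)/6$, and so
\[
e(k+1)\ge\frac{\eta(k)}6\big(1+\eta^2(k)\big)\ge\frac{\eta(k)}6 .
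\]
Together with Theorem~\ref{thm:main}, this shows that
\[
\frac1{6\sqrt n}\le e(n)\le\frac{10}{\sqrt n}\qquad\text{for all }n\ge1.
\]

\section{Conclusion}

The mean square convergence of FedCOTA follows from the standard one-step
inequality, used once, at the time when the linearly weighted error is largest.
This replaces the limit lemmas of the original analysis, and the Chung-type
arguments that could stand in for them, by two displayed inequalities. The
argument is tailored to the compact constraint set and the step sizes of
\cite{oksuz}, whereas the classical lemmas cover more general schedules. In
this setting it gives the full theorem, together with an error bound of the
correct order.

\end{document}
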